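# Approximating Prize-Collecting Steiner Forest Below Factor 2 by Iteratively Rounding Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic polynomial-time $(2-10^{-22})$-approximation for Prize-Collecting Steiner Forest in general graphs. The guarantee also holds when the penalty is a monotone submodular function of the set of unconnected pairs. No constant factor below 2 was known.

The main step is an iterative rounding method for the standard cut LP. For any rational $0\le\eta<1$, its total cost is at most $2+\eta^2/(2-2\eta)$ times the edge cost of an optimal solution plus $2-\eta$ times that solution's penalty. We combine this with the rounding theorem of Alimi, Byrka and Łukasiewicz for the bidirected cut relaxation of Steiner Forest, used as a black box.

The same iteration gives a $2.27$-approximation for Prize-Collecting Survivable Steiner Network with arbitrary requirements and non-increasing marginal penalties, provided edges may be bought in parallel copies.

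## REFERENCES CITED

1. A. Agrawal, P. Klein, R. Ravi. When trees collide. SIAM J. Comput. 24 (1995).
2. A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. 2-approximation for prize-collecting Steiner forest. arXiv:2309.05172.
3. The same authors. Prize-collecting forest with submodular penalties: improved approximation. arXiv:2504.15445.
4. The same authors. Breaking a long-standing barrier: 2−ε approximation for Steiner forest. arXiv:2504.11398.
5. M. Alimi, J. Byrka, K. Łukasiewicz. Rounding the bidirected cut relaxation for Steiner forest below two. arXiv:2612.47077.
6. A. Archer, M. Bateni, M. Hajiaghayi, H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. SIAM J. Comput. 40 (2011).
7. D. Bienstock, M. Goemans, D. Simchi-Levi, D. Williamson. A note on the prize collecting traveling salesman problem. Math. Programming 59 (1993).
8. J. Byrka, F. Grandoni, V. Traub. On the bidirected cut relaxation for Steiner forest. IPCO 2025.
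9. M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput. 24 (1995).
10. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
11. A. Gupta, V. Traub. Steiner forest: a simplified better-than-2 approximation. Preprint, 2025.
12. M. Hajiaghayi. Designing minimum total cost networks using iterative rounding approximation methods. US Patent 8,238,251 (2012). See also M. Hajiaghayi and A. Nasri, LATIN 2010.
13. M. Hajiaghayi, K. Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. SODA 2006.
14. M. Hajiaghayi, R. Khandekar, G. Kortsarz, Z. Nutov. Prize-collecting Steiner network problems. IPCO 2010.
15. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica 21 (2001).
16. J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, J. Vygen. On the integrality gap of the prize-collecting Steiner forest LP. arXiv:1706.06565.
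17. G. Lu, K. An. The integrality gap of the bidirected cut relaxation for Steiner forest is less than two. arXiv:2612.40262.
18. Y. Sharma, C. Swamy, D. Williamson. Approximation algorithms for prize collecting forest problems with submodular penalty functions. SODA 2007.
19. D. Williamson, D. Shmoys. *The Design of Approximation Algorithms.* Cambridge University Press, 2011.

## FIELD

This paper concerns approximation algorithms for network design in which a demand may be left unserved in return for a penalty.

## BACKGROUND

A carrier that must link pairs of cities can build links or lease service from someone else. Built links are shared between pairs, so the two decisions have to be made together.

The *Prize-Collecting Steiner Forest* problem (PCSF) models this choice. We are given an undirected graph $G=(V,E)$, edge costs $c\ge 0$, a set $P$ of pairs of distinct vertices, and a penalty function $\pi$ on subsets of $P$. For $F\subseteq E$, let $N(F)$ be the set of pairs that $F$ does not connect. The goal is to minimize

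$$\operatorname{cost}(F)=c(F)+\pi(N(F)).$$

In the classical problem $\pi$ is additive. We allow any monotone submodular $\pi$ with $\pi(\emptyset)=0$, given by a value oracle. An algorithm is an **$(\alpha,\beta)$-approximation** if its output $F$ satisfies

$$\operatorname{cost}(F)\le \alpha\,c(F^*)+\beta\,\pi(N(F^*))\qquad\text{for every }F^*\subseteq E .$$

Threshold rounding goes back to Bienstock et al. [7], and its randomized form is due to Goemans (see [19]). For PCSF, Hajiaghayi and Jain [13] obtained factor 3 by a primal-dual method and 2.54 by rounding. Sharma, Swamy and Williamson [18] extended both bounds to submodular penalties. Hajiaghayi [12] obtained factor 3 by iterative rounding. Könemann et al. [16] showed that the cut LP has integrality gap at least $9/4$. Ahmadi et al. [2] nevertheless reached factor $2-1/|V|$ by repeatedly running a primal-dual algorithm, and in [3] they reached 2 for submodular penalties. These are the best previous bounds.

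Without penalties, the classical factor 2 for Steiner Forest [1, 9] has recently been beaten [4, 11]. Lu and An [17] and Alimi, Byrka and Łukasiewicz [5] then showed that the bidirected cut relaxation studied in [8] has gap below 2. The latter paper gives a polynomial-time rounding.

For trees, Archer et al. [6] transferred an improvement of this kind to the prize-collecting problem. They relied on the Lagrangian-multiplier-preserving property of the algorithm in [9], which gives a $(2,1)$-approximation and so beats 2 whenever the optimum pays a noticeable penalty. For forests, that property fails relative to the cut LP for every factor below 4 [16]. A different way to gain on the penalty is needed.

In the *Prize-Collecting Survivable Steiner Network* problem (PCSSN) of [12], pair $i$ asks for $r_i\ge1$ edge-disjoint paths. It pays $\pi_{ik}$ if it receives fewer than $k$ of them, where $\pi_{i1}\ge\dots\ge\pi_{ir_i}\ge0$. Factor 3 is given in [12], and factor 2.54 follows from [14]. We know of no better bound for arbitrary requirements, even with parallel copies of edges allowed.

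## BRIEF SUMMARY

Our main result is a deterministic polynomial-time $(2-10^{-22})$-approximation for PCSF with monotone submodular penalties on pairs (Corollary 3). The algorithm runs two methods and returns the cheaper forest.

The first method is a $\big(2+\frac{\eta^2}{2-2\eta},\,2-\eta\big)$-approximation for any rational $\eta\in[0,1)$ (Theorem 1). The second turns any $(2-\varepsilon)$-rounding of the bidirected relaxation into a $(2-\varepsilon/2,\,2/\varepsilon)$-approximation (Theorem 2). The better of the two has ratio $2-\varepsilon^4/32$, and [5] supplies $\varepsilon=1/115000$.

The quadratic term in Theorem 1 is what makes this work. The second method helps only if penalties form an $O(\varepsilon^2)$ fraction of the optimum. The first method must therefore save on the penalty while losing far less on the edges.

The same iteration gives ratio 2.27 for PCSSN with parallel copies (Theorem 7). Theorems 1 and 7 do not depend on [5].

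Several ideas come from earlier work:

- Paying some penalties, solving again and keeping the best solution is the scheme of [2, 3]. So is the distinction between cuts that the optimum crosses once and cuts that it crosses more often.
- Random thresholds are due to Goemans.
- Balancing two algorithms according to the optimum's penalty follows [6].

Our new step is to run the iteration on optimal LP solutions in place of grown moats. Complementary slackness supplies the structure that the iteration needs, and the fractional solution is available for scaling. The iteration then pays for an atom at zero in the threshold distribution. This atom reduces the loss on the edges to second order.

## DETAILED DESCRIPTION

All data are rational. Running times are polynomial in the size of the graph, the number of pairs, and the encoding lengths of the costs, penalty values and parameters. For PCSSN the marginal penalties are listed explicitly. We write $S\odot i$ if $S\subseteq V$ contains exactly one vertex of pair $i$, and $\delta(S)$ for the set of edges with exactly one end in $S$.

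We use three known results.

**Fact A** ([9] for requirements at most 1, [15] in general). Let $\rho_i\ge0$ be integers, and let $x\ge0$ satisfy $x(\delta(S))\ge\rho_i$ whenever $S\odot i$. In polynomial time one can find a multiset of edges of cost at most $2\,c\cdot x$ that has $\rho_i$ edge-disjoint paths for each pair $i$. If all $\rho_i\le1$, it can be taken to be a forest.

For the second result, replace each edge by two opposite arcs, each with the cost of the edge. The bidirected relaxation for a set of pairs has arc capacities $x^v\ge0$ and shares $a_i^v\ge0$ for each root $v\in V$. Its cost is $B(x)=\sum_v c\cdot x^v$. Its constraints are $\sum_v a_i^v=1$ for each pair $i$, together with

$$x^v(\delta^+(U))\ge a_i^v\qquad\text{whenever } v\notin U\text{ and }U\text{ contains a vertex of pair }i. \tag{1}$$

Here $\delta^+(U)$ is the set of arcs leaving $U$.

**Fact B** ([5, Theorem 1]). Given a rational feasible point $(x,a)$, a deterministic polynomial-time algorithm finds a forest that connects all the pairs and costs at most $(2-1/115000)B(x)$.

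For $z\in\mathbb R_{\ge0}^P$, put $Q_t=\{i:z_i>t\}$ and $\hat\pi(z)=\int_0^\infty\pi(Q_t)\,dt$. This is the Lovász extension of $\pi$. For additive penalties it equals $\sum_i\pi_iz_i$.

**Fact C** (Edmonds; see [10]). The value $\hat\pi(z)$ is the maximum of $b\cdot z$ over the polymatroid $\{b\ge0: b(A)\le\pi(A)\text{ for all }A\subseteq P\}$. The greedy algorithm finds a maximizer.

Each LP below can be solved exactly in polynomial time by the ellipsoid method [10], using minimum cuts and Fact C for separation.

### Method 100: iterative rounding of penalties

The method has parameters $\alpha$ and $\beta$. Put $\lambda=\beta/\alpha$ and consider

$$\min\ c\cdot x+\lambda\hat\pi(z)\quad\text{subject to}\quad x(\delta(S))+z_i\ge1\ \ (i\in P,\ S\odot i),\qquad x,z\ge0. \tag{2}$$

For $D\subseteq P$, the residual instance has pairs $P\setminus D$ and penalty $\pi_D(A)=\pi(A\cup D)-\pi(D)$. This penalty is again monotone and submodular, with $\pi_D(\emptyset)=0$.

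- **Step 110.** Set $D=\emptyset$.
- **Step 120.** Find an optimal solution $(x,z)$ of (2) for the residual instance.
- **Step 130.** For each $t\in\{0\}\cup\{z_i:z_i<1\}$, apply Fact A to $x/(1-t)$ and the remaining pairs with $z_i\le t$. Record the forest.
- **Step 140.** If some $z_i$ is positive, add all pairs with $z_i>0$ to $D$ and return to Step 120.
- **Step 150.** Output the recorded forest of least cost in the original instance.

There are at most $|P|+1$ rounds. Unlike the method of [12], this one fixes no edges between rounds. It rounds every positive penalty variable to 1, however small.

### Method 200: thresholds in the bidirected relaxation

Suppose the bidirected relaxation can be rounded within a factor $2-\varepsilon$. Put $\lambda'=(2/\varepsilon)/(2-\varepsilon/2)$.

- **Step 210.** Minimize $B(x)+\lambda'\hat\pi(z)$ over $x,a,z\ge0$, subject to (1) and $\sum_va_i^v+z_i=1$ for all $i$.
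- **Step 220.** For each $t\in\{0\}\cup\{z_i:z_i<1\}$, keep the pairs with $z_i\le t$. Round the point with capacities $x^v/(1-t)$ and shares $a_i^v/(1-z_i)$.
- **Step 230.** Output the forest of least cost.

The point in Step 220 is feasible for the kept pairs, because $1-z_i\ge1-t$.

### Method 300: survivable networks with parallel copies

For an integer $0\le\ell\le r_i$, let $p_i(\ell)=\sum_{k>\ell}\pi_{ik}$ be the penalty of pair $i$ at connectivity $\ell$. Linear interpolation makes $p_i$ a convex function on $[0,r_i]$. The relaxation is

$$\min\ c\cdot x+\sum_ip_i(y_i)\quad\text{subject to}\quad x(\delta(S))\ge y_i\ \ (S\odot i),\qquad 0\le y_i\le r_i,\qquad x\ge0. \tag{3}$$

- **Step 310.** Solve (3) for the remaining pairs, initially all of $P$.
- **Step 320.** For each $t\in\{0\}\cup\{1-y_i/k: 0<y_i<k\le r_i,\ k\text{ an integer}\}$, apply Fact A to $x/(1-t)$ with requirements $\min\{r_i,\lfloor y_i/(1-t)\rfloor\}$. Record the network.
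- **Step 330.** If some $y_i<1$, discard all such pairs and return to Step 310.
- **Step 340.** Output the recorded network of least cost in the original instance.

## APPENDIX

### Proof of an approximation factor below 2

**Theorem 1.** Let $\beta\in(1,2]$ and $\alpha$ be rationals with

$$\alpha\ \ge\ 2\Big(\beta-1+\beta\ln\frac{\beta}{2\beta-2}\Big).$$

Then Method 100 is an $(\alpha,\beta)$-approximation for PCSF with monotone submodular penalties. In particular, for rational $\eta\in[0,1)$ one may take $\beta=2-\eta$ and $\alpha=2+\eta^2/(2-2\eta)$.

We prove this in the next section. We will twice use the following consequence of the power series of the logarithm:

$$\ln\frac1{1-T}\le T+\frac{T^2}{2(1-T)}\qquad(0\le T<1). \tag{4}$$

**Theorem 2.** Let $\varepsilon\in(0,1]$ be rational. Suppose every rational feasible point of the bidirected relaxation can be rounded in polynomial time to a feasible forest of cost at most $(2-\varepsilon)B(x)$. Then Method 200 is a $(2-\varepsilon/2,\ 2/\varepsilon)$-approximation for PCSF with monotone submodular penalties.

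*Proof.* Fix $F^*\subseteq E$. Choose a spanning tree in each component of $(V,F^*)$ and orient it towards a root. Assign each connected pair to its root, and let $z$ be the indicator of $N(F^*)$. This is feasible in Step 210, so the optimal solution $(x,a,z)$ found there satisfies

$$B(x)+\lambda'\hat\pi(z)\le c(F^*)+\lambda'\pi(N(F^*)).$$

For $\tau\in[0,1)$, the largest threshold $t\le\tau$ tried in Step 220 has $Q_t=Q_\tau$. Hence the output costs at most

$$\frac{2-\varepsilon}{1-\tau}\,B(x)+\pi(Q_\tau).$$

Average this bound over $\tau$ uniform in $[0,T]$, where $T=\varepsilon/2$. The second term averages to at most $\hat\pi(z)/T$. By (4), the coefficient of $B(x)$ averages to at most

$$(2-\varepsilon)\Big(1+\frac{T}{2(1-T)}\Big)=2-\frac\varepsilon2 .$$

So the output costs at most $(2-\varepsilon/2)\big(B(x)+\lambda'\hat\pi(z)\big)$, which proves the claim. ∎

**Corollary 3.** Under the hypothesis of Theorem 2, PCSF with monotone submodular penalties has a polynomial-time $(2-\varepsilon^4/32)$-approximation. By Fact B, it has a deterministic polynomial-time $(2-10^{-22})$-approximation.

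*Proof.* Run Method 100 with $\eta=\varepsilon^2/4$, run Method 200, and return the cheaper forest. If $\mathrm{OPT}=0$, both are optimal. Otherwise, let an optimal solution pay $\theta\cdot\mathrm{OPT}$ in penalties and $(1-\theta)\,\mathrm{OPT}$ for edges.

If $\theta\ge\eta$, Theorem 1 gives a ratio of at most

$$2+\frac{\eta^2(1-\theta)}{2(1-\eta)}-\eta\theta\ \le\ 2-\frac{\eta^2}2\ =\ 2-\frac{\varepsilon^4}{32}.$$

If $\theta\le\eta$, Theorem 2 gives a ratio of at most

$$2-\frac\varepsilon2+\frac{2\theta}\varepsilon\Big(1-\frac\varepsilon2\Big)^2\ \le\ 2-\frac{\varepsilon^2}2+\frac{\varepsilon^3}8\ \le\ 2-\frac{\varepsilon^4}{32}.$$

Finally, $\varepsilon=1/115000$ gives $\varepsilon^4/32>1.7\cdot10^{-22}$. ∎

### Proof of Theorem 1

Fix $F^*\subseteq E$, and put

$$N=N(F^*),\qquad W=\alpha\,c(F^*)+\beta\,\pi(N).$$

We prove by induction on $|P|$ that, for every instance and every $F^*$, some recorded forest costs at most $W$. We will find a number $\Delta$ such that the first round achieves $W-\Delta$ and the later rounds achieve $W+\Delta$.

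Let $(x,z)$ be the solution found in the first round, let $L$ be its value in (2), and put $Q=Q_0=\{i:z_i>0\}$. For numbers $u_{S,i}$ indexed by $S\odot i$, write $u_i=\sum_Su_{S,i}$ and $u(A)=\sum_{i\in A}u_i$.

**Lemma 4.** There are numbers $u_{S,i}\ge0$ with the following properties.

- (a) $\sum_{S,i:\,e\in\delta(S)}u_{S,i}\le c_e$ for every edge $e$.
- (b) $u(A)\le\lambda\pi(A)$ for every $A\subseteq P$.
- (c) $u(P)=L$.
- (d) $u(Q)=\lambda\pi(Q)$.
- (e) If $i\in Q$ and $u_{S,i}>0$, then $S$ separates no pair outside $Q$.

*Proof.* By Fact C, we may write (2) with objective $c\cdot x+\lambda w$ and a constraint $w\ge b\cdot z$ for each vertex $b$ of the polymatroid. The dual maximizes $u(P)$ subject to (a) and the condition that $(u_i)_{i\in P}$ is dominated by $\lambda$ times a point of the polymatroid. That condition is (b). Strong duality gives (c).

Now

$$L=u(P)\le\sum_{S,i}u_{S,i}\big(x(\delta(S))+z_i\big)\le c\cdot x+\int_0^\infty u(Q_t)\,dt\le c\cdot x+\lambda\hat\pi(z)=L,$$

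so equality holds throughout. Since $Q_t=Q$ for all sufficiently small $t>0$, equality in the last inequality gives (d).

Equality in the first inequality shows that $x(\delta(S))=1-z_i$ whenever $u_{S,i}>0$. For $i\in Q$ this is less than 1. A pair $j\notin Q$ has $z_j=0$, so every cut separating $j$ has $x$-value at least 1. This gives (e). ∎

Let $d_S=|\delta(S)\cap F^*|$. If $i\notin N$ and $S\odot i$, then $d_S\ge1$. We can therefore split $u(Q)$ into three parts:

$$q=u(Q\cap N),\qquad \sigma=\sum_{i\in Q\setminus N}\ \sum_{S:\,d_S=1}u_{S,i},\qquad m=\sum_{i\in Q\setminus N}\ \sum_{S:\,d_S\ge2}u_{S,i}.$$

By Lemma 4(d) and $\alpha\lambda=\beta$,

$$\alpha(q+\sigma+m)=\beta\pi(Q). \tag{5}$$

Define

$$\Delta=\alpha m-(\beta-1)\pi(Q).$$

**Lemma 5.** Some forest recorded in the first round costs at most $W-\Delta$.

*Proof.* For $\tau\in[0,1)$, the largest threshold $t\le\tau$ tried in Step 130 has $Q_t=Q_\tau$. By Fact A and the monotonicity of $\pi$, its forest costs at most

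$$\frac{2\,c\cdot x}{1-\tau}+\pi(Q_\tau).$$

Put $T=(2-\beta)/\beta<1$. Let $\tau$ equal $0$ with probability $\beta-1$, and give it density $\beta$ on $(0,T]$. The total probability is $\beta-1+\beta T=1$. We have

$$\mathbb E\,\frac2{1-\tau}=2\Big(\beta-1+\beta\ln\frac1{1-T}\Big)\le\alpha,\qquad \mathbb E\,\pi(Q_\tau)\le(\beta-1)\pi(Q)+\beta\hat\pi(z).$$

Since $\beta=\alpha\lambda$, some recorded forest costs at most

$$\alpha L+(\beta-1)\pi(Q). \tag{6}$$

On the other hand, Lemma 4(a) gives

$$c(F^*)\ge\sum_{S,i}u_{S,i}\,d_S\ge u(P\setminus N)+m,$$

and Lemma 4(b) gives $\lambda\pi(N)\ge u(N)$. Adding these and multiplying by $\alpha$, we get $W\ge\alpha L+\alpha m$. So (6) is at most $W-\Delta$. ∎

**Lemma 6.** If $Q\ne\emptyset$, some forest recorded in a later round costs at most $W+\Delta$.

*Proof.* Let $R$ be the set of edges $e$ such that $\delta(S)\cap F^*=\{e\}$ for some $(S,i)$ with $i\in Q$ and $u_{S,i}>0$. Every positive term of $\sigma$ occurs in constraint (a) of an edge of $R$. Hence $c(R)\ge\sigma$.

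Let $j\notin Q$ be connected by $F^*$, and take a simple path in $F^*$ joining its two vertices. Suppose the path uses an edge $e\in R$, with associated set $S$. Then it crosses $\delta(S)$ exactly once, so $S\odot j$. This contradicts Lemma 4(e). Thus, among the pairs of $P\setminus Q$, the set $F^*\setminus R$ leaves exactly $N\setminus Q$ unconnected.

By submodularity and Lemma 4(b),

$$\pi_Q(N\setminus Q)=\pi(N\cup Q)-\pi(Q)\le\pi(N)-\pi(N\cap Q)\le\pi(N)-q/\lambda .$$

The later rounds form a run of Method 100 on the instance $(P\setminus Q,\pi_Q)$, which has fewer pairs. Apply the induction hypothesis to that instance and the edge set $F^*\setminus R$. Some recorded forest $F$ satisfies

$$c(F)+\pi_Q(N(F)\setminus Q)\le\alpha\big(c(F^*)-\sigma\big)+\beta\big(\pi(N)-q/\lambda\big)=W-\alpha(\sigma+q).$$

By monotonicity, $\pi(N(F))\le\pi(Q)+\pi_Q(N(F)\setminus Q)$. Using (5), we conclude that

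$$\operatorname{cost}(F)\le W+\pi(Q)-\alpha(\sigma+q)=W+\pi(Q)-\beta\pi(Q)+\alpha m=W+\Delta .$$

∎

We can now finish the induction. If $Q=\emptyset$, which includes the base case $P=\emptyset$, then $\Delta=0$ and Lemma 5 applies. Otherwise one of $W-\Delta$ and $W+\Delta$ is at most $W$.

For the last sentence of the theorem, let $\beta=2-\eta$. Then $\beta T=\eta$ and $\beta(1-T)=2-2\eta$. By (4),

$$2\Big(\beta-1+\beta\ln\frac1{1-T}\Big)\le2(1-\eta)+2\eta+\frac{\eta^2}{2-2\eta}=2+\frac{\eta^2}{2-2\eta}.$$

This completes the proof of Theorem 1. ∎

### Survivable networks

With parallel copies, scaling $x$ by $1/(1-t)$ closes a gap of $kt$ below connectivity $k$. Thresholds are therefore at least twice as effective for every path after the first. The first path is handled by the iteration.

**Theorem 7.** Method 300 is a deterministic polynomial-time $2.27$-approximation for PCSSN with arbitrary requirements and non-increasing marginal penalties, when any number of copies of each edge may be bought.

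*Proof.* Set $\beta=2.27$ and $\gamma=0.48$. Fix a multiset $H^*$ of edges. Let $\ell_i$ be the connectivity of pair $i$ in $H^*$, capped at $r_i$, and let $d_S$ count the edges of $H^*$ in $\delta(S)$ with multiplicity. Put

$$W=\beta\Big(c(H^*)+\sum_ip_i(\ell_i)\Big).$$

We show by induction on $|P|$ that some recorded network costs at most $W$. Let $(x,y)$ be the first solution of (3), let $L$ be its value, and put $Q=\{i:y_i<1\}$.

*The dual.* LP duality gives $u_{S,i}\ge0$ that satisfy the edge constraints of Lemma 4(a) and the following conditions:

- $u_{S,i}>0$ implies $x(\delta(S))=y_i$;
- $y_i$ minimizes $u_iy+p_i(y)$ over $y\in[0,r_i]$;
- $L=\sum_i\phi_i$, where $\phi_i$ is that minimum.

On $[0,1]$ the slope of $p_i$ is $-\pi_{i1}$. So for $i\in Q$ we have $u_i\ge\pi_{i1}$, with equality if $y_i>0$. In both cases $\phi_i=p_i(0)$.

Define

$$h_i=\sum_Su_{S,i}\,d_S+p_i(\ell_i)-\phi_i,\qquad \sigma_i=\sum_{S:\,d_S=1}u_{S,i}.$$

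Since $d_S\ge\ell_i$ whenever $S\odot i$, every $h_i$ is nonnegative. The edge constraints give

$$W\ge\beta L+\beta\sum_{i\in Q}h_i. \tag{7}$$

*The first round.* Draw $\tau$ so that $\Pr[\tau<t]=\min\{1,\ 2\beta t,\ \beta t+\gamma\}$ for $t\ge0$. Its density is $2\beta$ up to $\gamma/\beta$, and then $\beta$ up to $(1-\gamma)/\beta$. Since

$$\Big(1-\frac\gamma\beta\Big)\Big(1-\frac{1-\gamma}\beta\Big)>0.6079>e^{-1/2},$$

we have

$$\mathbb E\,\frac{2}{1-\tau}=-2\beta\ln\Big[\Big(1-\frac\gamma\beta\Big)\Big(1-\frac{1-\gamma}\beta\Big)\Big]\le\beta .$$

The largest threshold $t\le\tau$ tried in Step 320 imposes the same requirements as $\tau$. The expected edge cost of its network is therefore at most $\beta\,c\cdot x$.

Put $z_{ik}=\min\{1,\max\{0,k-y_i\}\}$, so that $p_i(y_i)=\sum_k\pi_{ik}z_{ik}$. The requirement imposed on pair $i$ is below $k$ exactly when $\tau<1-y_i/k$. The probability of this event is at most:

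- $0$, if $i\notin Q$ and $k=1$;
- $\min\{1,\,2\beta\max\{0,k-y_i\}/k\}\le\beta z_{ik}$, if $i\notin Q$ and $k\ge2$;
- $\beta z_{i1}+\gamma$, if $i\in Q$ and $k=1$;
- $1=\beta z_{ik}-(\beta-1)$, if $i\in Q$ and $k\ge2$.

Summing these bounds and using (7), some network of the first round costs at most $W+X$, where

$$X=\sum_{i\in Q}\big[\gamma\pi_{i1}-(\beta-1)p_i(1)-\beta h_i\big].$$

If $Q=\emptyset$, we are done.

*The later rounds.* Delete from $H^*$ every edge that is its only edge in some cut $\delta(S)$ with $u_{S,i}>0$ and $i\in Q$. This saves at least $\sum_{i\in Q}\sigma_i$. Such a cut has $x(\delta(S))=y_i<1$, so it separates no pair outside $Q$. As in Lemma 6, no simple path of such a pair in $H^*$ uses a deleted edge. All connectivities of pairs outside $Q$ are therefore preserved.

Apply the induction hypothesis to $P\setminus Q$, and charge the full penalty $p_i(0)$ for each $i\in Q$. Some later network costs at most $W+Y$, where

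$$Y=\sum_{i\in Q}\big[p_i(0)-\beta p_i(\ell_i)-\beta\sigma_i\big].$$

*Combining the bounds.* Put $\kappa=(\beta-1)/\gamma$. Then $\kappa\ge1$ and $\kappa(\beta-1)-1>2.36>\beta$. Using $p_i(0)=\pi_{i1}+p_i(1)$, we obtain

$$\kappa X+Y\le\beta\sum_{i\in Q}\big[\pi_{i1}-p_i(1)-h_i-p_i(\ell_i)-\sigma_i\big].$$

Each bracket is nonpositive. If $\ell_i=0$, this follows from $p_i(0)\ge\pi_{i1}$. If $\ell_i\ge1$, every cut separating $i$ has $d_S\ge1$, and so

$$h_i+\sigma_i\ge2u_i-p_i(0)\ge\pi_{i1}-p_i(1).$$

Thus $\kappa X+Y\le0$, and one of $X$ and $Y$ is nonpositive. ∎

## WHAT IS CLAIMED

1. PCSF with additive or monotone submodular penalties on pairs has a deterministic polynomial-time $\big(2+\eta^2/(2-2\eta),\ 2-\eta\big)$-approximation for every rational $\eta\in[0,1)$.
2. Together with the rounding theorem of [5], this gives a deterministic polynomial-time $(2-10^{-22})$-approximation for the same problem. More generally, any polynomial-time $(2-\varepsilon)$-rounding of the bidirected relaxation, for rational $\varepsilon\in(0,1]$, gives ratio $2-\varepsilon^4/32$.
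3. PCSSN with non-increasing marginal penalties and parallel copies has a deterministic polynomial-time $2.27$-approximation.

We make no claim for the more general penalties on families of cuts in [3, 18], or for PCSSN when each edge may be bought only once.
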